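# A Small-Memory Allocation Algorithm for Multivariate Surveys with Asymptotically Optimal Worst-Case Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stratified sample is to be allocated at least linear cost, subject to variance limits for p variables and to bounds on the L stratum sample sizes, which are treated as continuous. This paper gives an algorithm that stores O(L) numbers, reads the variance constraints k times, and returns a feasible allocation costing at most 1 + 1/k times the minimum, whatever the data. A refinement has ratio 1 + (π²/16 + o(1))/k as k → ∞. In the worst case over problems of all sizes, no procedure with $2^{o(L)}$ bits of memory, randomized or not, can lower the constant π²/16. For one pass the best such ratio is exactly 2. The examples behind these lower bounds have far more constraints than the memory can hold.

Keywords: Convex programming, lower bounds, stratified sampling, streaming algorithms.

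## SUMMARY

Bethel (1986) sought an allocation method that would be easy to program and would converge quickly on a small computer. His method takes up the constraints one at a time and carries a single vector from each to the next. He gave no rate of convergence and no automatic treatment of bounds on the sample sizes.

This paper determines how quickly any method with little memory can converge when the size of the problem is unrestricted. A short algorithm, which handles the bounds, comes within 10 percent of the minimum cost in 10 passes and within 1 percent in 100, for any number of strata and variables. A second version reduces the excess after k passes to about 0.617/k for large k, and this figure is shown to be the best possible. By comparison, the number of passes needed by the 1986 method can grow in proportion to the number of variables.

## INTRODUCTION

Kokan and Khan (1967) treated multivariate allocation as a convex program, and the iterations of Bethel (1989) and Chromy (1987) are the usual means of solving it. The earlier algorithm of Bethel (1986) is a cyclic search toward the vertices of a polytope. Mazumder and Wang (2023) bound the error of such searches, for smooth objectives, by a data-dependent multiple of p/k. Without upper bounds on the sample sizes, the problem is also known as α-fair packing with α = 2. Diakonikolas, Fazel and Orecchia (2020) reach relative error ε in O(1/ε) iterations times two logarithmic factors that depend on the dimensions and the data. The multiplicative method analyzed by Zhao (2022) has dual error of order (log p)/k. No published rate for this problem appears to be free of the dimensions and the data, or to be matched by a lower bound for all small-memory procedures.

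Under stratified random sampling, the requirement on variable j is

$$\sum_{i=1}^L w_i^2S_{ij}^2\left(\frac1{n_i}-\frac1{N_i}\right)\le v_j ,$$

where $v_j>0$. Put $a_{ji}=w_i^2S_{ij}^2/(v_j+\sum_h w_h^2S_{hj}^2/N_h)$. The problem is to minimize

$$C(n)=\sum_i c_in_i\qquad(c_i>0) \tag{1}$$

over the set F of real vectors satisfying

$$\sum_i a_{ji}/n_i\le1\quad(1\le j\le p),\qquad l_i\le n_i\le N_i\quad(1\le i\le L). \tag{2}$$

Here $l_i\le N_i$ are positive integers. Every nonnegative array with $\sum_i a_{ji}/N_i<1$ for all j arises in this way. Let $n^*$ be the optimum, $C^*=C(n^*)$ and $N=\max N_i$.

Several ingredients below come from earlier work. Enforcing violated constraints in turn goes back at least to Bregman (1967), and Bhattacharya, Kiss and Saranurak (2022) use it for packing and covering programs in small memory. The factor 2 for the first pass is in essence the greedy analysis under diminishing returns; see Eghbali, Saunderson and Fazel (2018). The shrinking factors of the basic algorithm are those of Halpern (1967).

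The lower bound uses pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2008), which Chakrabarti and Wirth (2016) applied to set covering. The closest lower bound is in the preprint *Optimal Streaming Submodular Maximization over Matroids and Knapsacks* (2026), where a tree read in depth-first order forces a loss of order 1/k in a different problem. The contributions here are the guarantees for (1)–(2), the refined algorithm, and a construction that matches it in the leading constant.

The next section describes the algorithm, and the third contains the theorems and proofs. Rounding is treated in the fourth. The Appendix gives a slow example for the 1986 method.

## THE ALGORITHM

When the bounds are inactive, the optimum has $n_i^2=\sum_j\lambda_ja_{ji}/c_i$ for some $\lambda_j\ge0$. This suggests repairing a violated constraint j by adding a multiple of $a_{ji}/c_i$ to each $n_i^2$. Such a repair lowers no sample size, so it never undoes an earlier one. All reductions can be saved for the end of the pass.

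**The sweep.** Each stratum has a starting size $m_i\le N_i$ and a *gauge* $g_i$, a smooth function with positive derivative above the starting size. First replace $m_i$ by $\max(m_i,l_i)$. Then read the constraints in any order. Whenever the current constraint j is violated, move along the path

$$g_i(m_i(t))=\min\{g_i(m_i)+t\,a_{ji}/c_i,\ g_i(N_i)\},\qquad t\ge0, \tag{3}$$

until it holds with equality. This happens for a finite t because a census is feasible.

**The basic algorithm.** Use the gauge $g(m)=m^2$ and put $n^{(0)}=0$. For $r=1,\dots,k$, let $n^{(r)}$ be the result of a sweep started at $\frac{r-1}{r}n^{(r-1)}$. Return

$$\bar n=\frac{2}{k(k+1)}\sum_{r=1}^k r\,n^{(r)}. \tag{4}$$

**The refined algorithm.** A harmonic mean of feasible allocations is feasible, and it costs no more than their arithmetic mean. The refinement is designed around this saving. Each stratum keeps a weighted sum $x>0$ of the reciprocals of its past sizes, and $W\in[0,1)$ is the weight not yet assigned. Define

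$$\nu(m)=\frac1{x+W/m},\qquad \phi(m)=\frac{\nu(m)}m,\qquad g(m)=m^2-W\nu(m)^2. \tag{5}$$

Thus ν(m) is the final size that would result if every remaining sweep ended at m.

Call m *admissible* if $g(m)>0$, that is, if $W\phi(m)^2<1$. Since $\phi(m)=1/(xm+W)$ decreases, the admissible sizes form a half-line. On it

$$\nu'=W\phi^2,\qquad g'=2m(1-W^2\phi^3)>0, \tag{6}$$

and g takes every positive value exactly once.

Fix $\theta\in(0,1/2]$ and $k\ge2$. Put

$$k_0=\lceil\theta k\rceil,\qquad k_1=k-k_0,\qquad h=\frac{\pi/2-\theta}{k_1},\qquad W_r=\cos(\theta+rh).$$

Run the basic algorithm for $k_0$ passes to get $\bar n$. Set $m_i=\bar n_i$ and $x_i=(1-W_0)/\bar n_i$. Then $\nu(m_i)=m_i$, so $m_i$ is admissible. For $r=1,\dots,k_1$ do the following.

1. Sweep, using the gauges (5) determined by $W_{r-1}$ and $x_i$.
2. Add $(W_{r-1}-W_r)/m_i$ to $x_i$, and replace $W_{r-1}$ by $W_r$.
3. Move $m_i$ to the admissible size at which the new gauge has the value that the old gauge had at $m_i$.

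Step 2 leaves $\nu(m_i)$ unchanged and raises $g(m_i)$, so step 3 lowers $m_i$. At the end $W=0$. Return $n_i=1/x_i$.

## CONVERGENCE OF THE ALGORITHM

A *k-pass procedure with s bits* is given the costs and bounds and reads the file of rows $a_1,\dots,a_p$ k times. It retains at most s bits from one row to the next. It may use random numbers, its position in the file, and unlimited computation. It reports an allocation from its final state. It has *ratio* ρ on a problem if, with probability at least 2/3, that allocation is feasible and costs at most $\rho C^*$.

Let $\rho_k$ be the infimum of the ratios that k-pass procedures can attain on all problems with a number of bits polynomial in L, log p and log N. Three theorems lead to the evaluation of $\rho_k$. Their proofs follow that of the main result, Theorem 4.

**Theorem 1.** *For every problem (1)–(2), the basic algorithm returns a feasible allocation of cost at most $(1+1/k)C^*$.*

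**Theorem 2.** *For every problem (1)–(2), the refined algorithm returns a feasible allocation n with*

$$\frac{C(n)}{C^*}\le1+\frac1k\left[\frac{(\pi/2-\theta)^2}{4(1-\theta)}+\frac{3\theta}2+o(1)\right].$$

*The term o(1) depends only on k and θ, and tends to zero as $k\to\infty$ with θ fixed.*

For the third theorem, let T be a random lifetime taking each value in $\{1,\dots,D\}$ with positive probability. Its hazards are $q_\tau=P(T=\tau\mid T\ge\tau)$. For $1\le r\le k$, let $f_r$ and $\xi_r$ be positive functions of T with mean 1. Put

$$A_r(T)=\sum_{\tau\le T}q_\tau f_r(\tau),\qquad V=\max_{r\le k}\ E[\xi_rA_r]\prod_{r'<r}E[\xi_{r'}f_{r'}],$$

$$R=\frac1V\prod_{r=1}^k\frac{(E\sqrt{f_r})^2}{E[1/\xi_r]}. \tag{7}$$

**Theorem 3.** *For each $\rho<R$ there is a constant Γ with the following property. If $s\ge2$ and $L\ge\Gamma\log s$, then no k-pass procedure with s bits has ratio ρ on all problems with L strata, equal unit costs, $l_i=1$, $N\le\Gamma$ and $p\le\Gamma s^k$.*

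**Theorem 4.** *We have $\rho_1=2$, $\rho_k\le1+1/k$ for all k, and*

$$\lim_{k\to\infty}k(\rho_k-1)=\frac{\pi^2}{16}.$$

*The lower bounds also hold for procedures with $2^{o(L)}$ bits.*

Proof: Theorems 1 and 2 give the upper bounds, on letting $k\to\infty$ and then $\theta\to0$. The next section verifies that polynomially many bits suffice.

In Theorem 3 take $L=\lceil\Gamma\log s\rceil$ and let $s\to\infty$. A polynomial in L, log p and log N is eventually less than s, and so is $2^{o(L)}$. Hence every R of the form (7) is a lower bound, and it remains to choose the functions.

For $k=1$, R is unchanged when $f_1$ and $\xi_1$ are rescaled, so they need not be normalized. Take $q_\tau=q$ for $\tau<D$, and

$$\xi_1(\tau)=(1-q)^{\tau-1},\qquad f_1=\xi_1^{-2}.$$

Then $E\sqrt{f_1}=E[1/\xi_1]=\sum_\tau q_\tau=(D-1)q+1$. Call this number B. Summing a geometric series gives

$$f_1(\tau)\,E[\xi_1;\,T\ge\tau]\le\frac1{2-q}+(1-q)^{2(D-\tau)}.$$

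Multiplying by $q_\tau$ and summing gives $E[\xi_1A_1]\le B/(2-q)+2$. So $R\ge B/(B/(2-q)+2)$. This tends to 2 as $D\to\infty$ and then $q\to0$.

For large k, first let T be exponential with mean 1, and let $A_r(T)=\int_0^Tf_r$. Fix $\theta\in(0,\pi/2)$ and put

$$h=\frac{\pi/2-\theta}k,\qquad\theta_r=\theta+rh,\qquad\alpha_r=\frac h{2\sin\theta_r},\qquad\lambda_r=\frac{\alpha_r}{\alpha_{r-1}}.$$

When k is large, all $\alpha_r$ and $\lambda_r$ lie in (0,1). Choose

$$f_r(T)=\lambda_re^{(1-\lambda_r)T},\qquad\xi_r(T)=(1+\alpha_r)e^{-\alpha_rT}.$$

Both have mean 1, and integration gives

$$E\sqrt{f_r}=\frac{2\sqrt{\lambda_r}}{1+\lambda_r},\qquad E[1/\xi_r]=\frac1{1-\alpha_r^2},$$

$$E[\xi_rf_r]=\frac{1+\alpha_r}{1+\alpha_{r-1}},\qquad E[\xi_rA_r]=\frac1{1+\alpha_{r-1}}.$$

The products in V telescope, so $V=1/(1+\alpha_0)$ and

$$R=(1+\alpha_0)\prod_{r=1}^k(1-\alpha_r^2)\left[1-\left(\frac{1-\lambda_r}{1+\lambda_r}\right)^2\right]. \tag{8}$$

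This value is a limit of values (7). To see it, use the lifetime $T'=\min(\lceil T/\eta\rceil,D)$, evaluate the functions at $\eta T'$, and normalize them. The hazards below D equal $1-e^{-\eta}$, so the sums $A_r$ approach the integrals. As $D\to\infty$ and then $\eta\to0$, all the expectations converge by dominated convergence.

Finally, $(1-\lambda_r)/(1+\lambda_r)=\tan(h/2)\cot(\theta_r-h/2)$. For fixed θ, (8) therefore yields

$$\begin{aligned}\log R&=\frac h{2\sin\theta}-\frac h4\int_\theta^{\pi/2}(\csc^2u+\cot^2u)\,du+O(k^{-2})\\&=h\left[\frac{1-\cos\theta}{2\sin\theta}+\frac{\pi/2-\theta}4\right]+O(k^{-2}).\end{aligned}$$

Thus $\liminf k(\rho_k-1)\ge(\pi/2-\theta)^2/4$. Let $\theta\to0$. ∎

Theorems 1–3 remain to be proved. The set F is closed under weighted arithmetic means and weighted harmonic means, taken stratum by stratum. Differentiating the cost along the harmonic means of $n^*$ and a feasible n shows that

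$$\sum_i c_i\,n_i^{*2}/n_i\le C^*\qquad(n\in F). \tag{9}$$

Both upper bounds depend on one property of the sweep.

**Lemma 1.** *Suppose $H_i'(m)=g_i'(m)(1/n_i^*-1/m)$. A sweep ends in F and does not increase $\sum_i c_iH_i(m_i)$.*

Proof: Sizes only rise, so a constraint stays satisfied once it has been read. Raising $m_i$ to $l_i\le n_i^*$ cannot increase $H_i$. Along (3), the derivative of the sum is $\sum a_{ji}(1/n_i^*-1/m_i)$, taken over the strata with $m_i<N_i$. The omitted terms are nonnegative. So the derivative is at most $\sum_i a_{ji}/n_i^*-\sum_i a_{ji}/m_i$, which is negative while constraint j is violated. ∎

**Proof of Theorem 1.** Feasibility follows from Lemma 1. Introduce the inner product

$$\langle u,v\rangle=\frac1{C^*}\sum_i c_iu_iv_i/n_i^*.$$

Then $\|n^*\|=1$ and $\langle n,n^*\rangle=C(n)/C^*$. Let $d_r=\|n^{(r)}-n^*\|^2$ and $e_r=C(n^{(r)})/C^*-1$, so that $e_r\ge0$ for $r\ge1$. Lemma 1, with $H_i(m)=(m-n_i^*)^2/n_i^*$, gives

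$$r^2d_r\le\|(r-1)(n^{(r-1)}-n^*)-n^*\|^2=(r-1)^2d_{r-1}-2(r-1)e_{r-1}+1.$$

Summing,

$$r^2d_r+2\sum_{r'<r}r'e_{r'}\le r.$$

This holds for $r=k+1$, although that sweep need not be performed. By (4), $C(\bar n)/C^*-1\le1/k$. ∎

The same inequality gives $d_r\le1/r$, so $\|\bar n-n^*\|^2\le2/(k+1)$ by convexity. It follows that

$$\frac1{C^*}\sum_i c_i\left(\frac{\bar n_i^2}{n_i^*}-\bar n_i\right)=\|\bar n-n^*\|^2+\frac{C(\bar n)}{C^*}-1\le\frac3k. \tag{10}$$

**Proof of Theorem 2.** Put $\bar x_i=x_i/(1-W)$. At every stage the allocation $(1/\bar x_i)$ is a harmonic mean of feasible allocations, so it is feasible. In particular the output is feasible.

For one stratum and any $z>0$, define

$$H(m,z)=\frac{g(m)}z-2m+\nu(m)+\frac{W\nu(m)^2}m. \tag{11}$$

By (6), $\partial H/\partial m=g'(m)(1/z-1/m)$. From $1/\nu(z)-1/\nu(m)=W(1/z-1/m)$ one obtains

$$\nu(m)-\nu(z)=W\phi(m)\phi(z)(m-z) \tag{12}$$

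and

$$\begin{aligned}H(m,z)&=\nu(z)-z+\frac{(m-z)^2}z-\frac{(\nu(m)-\nu(z))^2}{\nu(z)}\\&=\nu(z)-z+\frac{(m-z)^2}z\left[1-W^2\phi(m)^2\phi(z)\right].\end{aligned} \tag{13}$$

From now on, measure sizes in stratum i in units of $n_i^*$, and $x_i$ in units of $1/n_i^*$. Write Av for the average over strata with weights $c_in_i^*/C^*$. Put

$$\Lambda=\operatorname{Av}H(m,1),\qquad\beta=1-W_0\le\theta^2/2.$$

By Lemma 1, step 1 does not increase Λ. Initially $H(m,1)=\beta(\bar n^2-\bar n)$, so (10) bounds the initial value:

$$\Lambda_0\le3\beta/k_0\le3\theta/(2k). \tag{14}$$

At the end $W=0$, and (13) gives $C(n)/C^*-1\le\Lambda$. It remains to bound the increase of Λ in steps 2 and 3.

*(a) Λ controls the distance from the optimum.* Let

$$Q=(\bar x-1)^2+\bar x(m-1)^2.$$

Since $\nu(1)=1/(1+(1-W)(\bar x-1))$,

$$\nu(1)-1=(1-W)(1-\bar x)+(1-W)^2(\bar x-1)^2\nu(1).$$

By admissibility, the bracket in (13) at $z=1$ is at least $1-W\nu(1)=(1-W)\bar x\,\nu(1)$. Also $\operatorname{Av}\bar x\le1$ by (9), and $1-W\ge\beta$. Therefore

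$$\beta^2\operatorname{Av}[\nu(1)Q]\le\Lambda. \tag{15}$$

Write ν and φ for $\nu(m)$ and $\phi(m)$. Admissibility gives $W\phi\le\sqrt W$, so

$$(1-W)/2\le1-W\phi=x\nu\le1. \tag{16}$$

Hence $1/\nu\le2\bar x$ and $W\nu\le m^2/\nu\le2m^2\bar x$. Moreover $m^2\bar x\le2\bar x(m-1)^2+2\bar x\le2Q+3$. Thus

$$\nu/\nu(1)=x\nu+W\nu\le7+4Q. \tag{17}$$

*(b) The increase in one stratum.* Let $(W,x,m)$ be the state after step 1, and mark the state after step 3 with a plus sign. Put $\omega=W-W_+$, $\Delta=m-m_+$ and $\psi=\phi_+(m_+)$. Since $\phi_+(m)=\phi$ and $m_+<m$, we have $\psi\ge\phi$.

Because $g_+(m_+)=g(m)$, the difference $I=H_+(m_+,z)-H(m,z)$ does not depend on z. Evaluating it at $z=m$ by (13) gives

$$I=\kappa\Delta^2/m,\qquad\kappa=1-W_+^2\psi^2\phi\ge1-W\phi\ge\beta/2.$$

By (12), applied to the new state,

$$\omega\nu^2=g_+(m)-g_+(m_+)=\Delta\left[m(1-W_+^2\phi^2\psi)+m_+\kappa\right]\ge\kappa\Delta(m+m_+).$$

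Consequently

$$\Delta\le\frac{2\omega\nu^2}{\beta m},\qquad I\le\frac{\omega^2\nu^4}{\kappa m(m+m_+)^2}\le\frac{2\omega^2\nu}{\beta W^{3/2}}, \tag{18}$$

where the last step uses $\phi\le W^{-1/2}$.

*(c) The total increase.* The cosine weights satisfy $\omega^2\le h^2(1-W_+^2)$. Divide the strata according to the size of Q.

Suppose $Q\le k^{-1/4}$. As $k\to\infty$ with θ fixed, $\bar x$, m, ν and φ tend to 1, uniformly over such strata, over r and over all problems. By (18), Δ tends to 0, so $m_+$ and ψ also tend to 1. Since $1-W_+^2\ge\beta$, the ratio $\kappa/(1-W_+^2)$ tends to 1. The first bound on I in (18) now gives $I\le(1+o(1))h^2/4$.

Suppose $Q>k^{-1/4}$. Then (17) gives $\nu\le11k^{1/4}\nu(1)Q$. By (15) and (18), these strata contribute at most $\varepsilon_r\Lambda$ to Av I, where

$$\varepsilon_r=22\,\beta^{-3}k^{1/4}h^2\,W_{r-1}^{-3/2}.$$

If $\Lambda_r$ is the value after r rounds of steps 1–3, then

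$$\Lambda_r\le(1+\varepsilon_r)\Lambda_{r-1}+(1+o(1))h^2/4.$$

Since $W_{r-1}=\sin((k_1-r+1)h)\ge(2/\pi)(k_1-r+1)h$, we have $\sum_r\varepsilon_r=O(k^{-1/4})$. Hence

$$\Lambda_{k_1}\le(1+o(1))\left(\Lambda_0+k_1h^2/4\right).$$

The theorem follows from (14) and the definitions of h and $k_1$. ∎

Theorem 3 requires a standard form of the pointer-chasing bound. A proof is included for completeness.

**Lemma 2.** *Consider an M-ary tree of depth k with an independent uniform symbol at each node. The symbol is a pointer to a child at an internal node, and a bit at a leaf. Player r knows the symbols at depth r. The players follow a deterministic protocol for k rounds, speaking publicly in the order $k,k-1,\dots,0$ and using S bits in all. Let $v_0,\dots,v_k$ be the path from the root along the pointers. Given the transcript and all pointers, the law of the bit at $v_k$ has expected total variation distance at most $k\sqrt{S/M}$ from uniform.*

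Proof: Given any initial part of the transcript, the players' inputs are independent. The conditional law of an input changes only when its owner speaks.

For a node v at depth r, let $\delta_r(v)$ be the distance from uniform of the law of its symbol, given the first r rounds. The symbols are independent, so their mutual informations with the transcript sum to at most S. Pinsker's inequality gives $\sum_vE\,\delta_r(v)^2\le S$.

In round r, condition on $v_{r-1}$ and on the transcript through the message of player r. The function $\delta_r$ is now determined. Player $r-1$ has not yet spoken in this round, so the law of $v_r$ is within $\delta_{r-1}(v_{r-1})$ of uniform on the children of $v_{r-1}$. Since $0\le\delta_r\le1$, the Cauchy–Schwarz inequality gives

$$E\,\delta_r(v_r)\le E\,\delta_{r-1}(v_{r-1})+\sqrt{S/M}.$$

Now sum over r, using $\delta_0(v_0)=0$. Given the transcript, the pointers carry no further information about the bits. ∎

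**Proof of Theorem 3.** A few expensive constraints will be hidden among many inexpensive imitations. Below, a constant may depend on k, ρ and the data in (7), but not on s or L.

*(a) The constraints.* Take integers K and M, and put $K'=K+D-1$. Form a tree of depth k in which each internal node u has a child $(u,d,\ell)$ for every *date* $d\in\{1,\dots,K\}$ and *label* $\ell\in\{1,\dots,M\}$. Choose independent uniform pointers $\pi(u,d)\in\{1,\dots,M\}$. For dates outside $\{1,\dots,K\}$, put $\pi(u,d)=1$.

A step to $(u,d,\ell)$ is *true* if $\ell=\pi(u,d)$. A node is true if every step from the root to it is true, and *false* otherwise. The leaves with a given sequence of dates form a *block*. Each of the $K^k$ blocks has exactly one true leaf.

Give each stratum an independent *life record* at each internal node u. It consists of a birth date b, uniform on $\{2-D,\dots,K\}$, and a coin for every label ℓ and every date d with $b\le d<b+D$. Given b, the coins are independent, and those of date d show heads with probability $q_{d-b+1}$. The stratum *dies* at u on the first date d for which the coin labeled $\pi(u,d)$ shows heads. Its lifetime $d-b+1$ has the law of T and is independent of b.

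The stratum *enters* $(u,d,\ell)$, at age $d-b+1$, if $b\le d$, it has not died before date d, and its coin $(d,\ell)$ shows heads. It enters any given child at age τ with probability $P(T=\tau)/K'$. Entry involves the pointers $\pi(u,d')$ only for $d'<d$.

For a leaf v, put

$$Z_{vi}=K'^{\,k}\prod_{r=1}^kf_r(\tau_r)$$

if stratum i enters the k successive nodes on the path to v at ages $\tau_1,\dots,\tau_k$. Otherwise put $Z_{vi}=0$. The constraint of v is

$$\frac1L\sum_iZ_{vi}/n_i\le1. \tag{19}$$

Give every leaf an independent fair bit. Its row in the file is (19) if the bit is 1, and the zero row otherwise. List the blocks in lexicographic order of their dates. Take $c_i=1/L$, and ignore the bounds on $n_i$ for the moment.

*(b) The two costs.* Fix the pointers. Starting at the root, a stratum enters exactly one true child of its current node, unless it dies outside the dates $1,\dots,K$. In that event call it *lost*. It reaches a true leaf with probability $(K/K')^k$. Given that it does, its lifetimes $T_1,\dots,T_k$ are independent copies of T. For such a stratum put

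$$Y_i=\prod_rf_r(T_r),\qquad X_i=\prod_r\xi_r(T_r).$$

For a lost stratum put $Y_i=0$ and $X_i=\prod_r\min\xi_r$.

Suppose every true leaf has bit 1. Adding their constraints gives $L^{-1}\sum_iY_i/n_i\le(K/K')^k\le1$. By the Cauchy–Schwarz inequality,

$$C^*\ge\left(\frac1L\sum_i\sqrt{Y_i}\right)^2. \tag{20}$$

Next let v be a false leaf whose first false step is step r. Then

$$E[Z_{vi}X_i]\le E[\xi_rA_r]\prod_{r'<r}E[\xi_{r'}f_{r'}]\le V. \tag{21}$$

To verify this, consider the steps in turn.

- At a step $r'<r$, the age at entry equals the lifetime. This gives the factor $E[\xi_{r'}f_{r'}]$.
- At step r, the coin used for entry is independent of the coins that decide death, given the birth date. Entry at age τ with lifetime $\tau'\ge\tau$ has probability $q_\tau P(T=\tau')/K'$. This gives the factor $E[\xi_rA_r]$.
- The later factors of $Z_{vi}$ use records at false nodes and have mean 1. The later factors of $X_i$ use records at true nodes and are independent of them. Their product has conditional mean 1 if the stratum is not lost. If it is lost, then $X_i\le\prod_{r'\le r}\xi_{r'}(T_{r'})$, because each $\min\xi_{r'}\le1$.

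For fixed K, the variables $Z_{vi}X_i$, $1/X_i$ and $\sqrt{Y_i}$ have bounds that do not depend on M, and different strata are independent. Apply Hoeffding's inequality with a union bound over the $p=(KM)^k$ leaves. For any fixed $\delta>0$, all the averages of these variables over strata are within δ of their means with probability at least 0.9, provided L exceeds a constant multiple of log p.

On that event, $n_i=(V+\delta)/X_i$ satisfies every false constraint. So if every true leaf has bit 0,

$$C^*\le(V+\delta)\left(E[1/X_i]+\delta\right). \tag{22}$$

As $K\to\infty$, $E\sqrt{Y_i}\to\prod_rE\sqrt{f_r}$ and $E[1/X_i]\to\prod_rE[1/\xi_r]$. Since $\rho<R$, we can fix K, δ and numbers $C_0,C_1$ with $\rho C_0<C_1$ so that, on the same event,

- $C^*\ge C_1$ if all true bits are 1, and
- $C^*\le C_0$ if all true bits are 0.

The bounds on the sizes can now be restored. The sizes used in (22) lie between positive constants, and the $Z_{vi}$ are bounded. Multiply all rows by a large constant and divide the unit costs by it. Then take $l_i=1$ and all $N_i$ equal to a sufficiently large constant. The census is strictly feasible and both cost statements still hold.

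*(c) The procedure cannot tell the cases apart.* Fix the life records and the procedure's random numbers. Let Π list its memory states at the end of every block in every pass. This list has $S=kK^ks$ bits.

Fix a block $\mathbf d=(d_1,\dots,d_k)$. The nodes whose dates form an initial part of $\mathbf d$ make up an M-ary tree. For $1\le r\le k$, give player $r-1$ the pointers $\pi(u,d_r)$ at its nodes of depth $r-1$. Give player k the bits of block $\mathbf d$. Fix all other pointers and bits.

Entry at a date involves only the pointers of earlier dates. Therefore:

- blocks before $\mathbf d$ depend on no player's input;
- block $\mathbf d$ depends only on the input of player k;
- a later block that first differs from $\mathbf d$ in place r depends only on the input of player $r-1$.

The later blocks occur in order of decreasing r. So the players can generate Π in k rounds, speaking in the order of Lemma 2.

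Given Π and all pointers, the bits of different blocks are independent, because each transition in Π restricts the bits of only one block. The vector σ of true bits thus has a product conditional law, and Lemma 2 applies to each factor. Its expected distance from uniform is at most

$$\varepsilon=kK^k\sqrt{S/M}.$$

Let $\mathcal A$ be the event that the reported allocation costs less than $C_1$. It is determined by Π and the random numbers. After averaging over all the fixed choices, we get, for each possible value $\sigma_0$,

$$|P(\mathcal A\mid\sigma=\sigma_0)-P(\mathcal A)|\le2^{K^k}\varepsilon. \tag{23}$$

Take M to be a constant multiple of s, large enough that the right side is at most 0.05. Then p is a constant multiple of $s^k$, and $L\ge\Gamma\log s$ suffices in part (b).

The vector σ is independent of the pointers and life records. So the event in part (b) has probability at least 0.9 given any value of σ. A procedure with ratio ρ would make $\mathcal A$ have probability at least 0.6 when all true bits are 0, and at most 0.4 when all are 1. This contradicts (23). ∎

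## IMPLEMENTING THE ALGORITHM

In the basic algorithm the path (3) is

$$m_i(t)=\min\left\{N_i,\ \sqrt{m_i^2+t\,a_{ji}/c_i}\right\}.$$

The variance decreases with t, so the stopping point can be found by bisection. Only strata with $a_{ji}>0$ take part. The refined algorithm also needs the inverse of the increasing function g in (5). Either version keeps O(L) numbers.

Exact storage of these numbers is unnecessary. After each row, round every $m_i$ up to a multiple of $2^{-b}$. This preserves the bounds, admissibility and all constraints already met. For either gauge, $0<g'(m)\le2m$, so $|H_i'|\le2N$ at the sizes concerned. Since $\sum c_i\le C^*$, rounding adds at most $2pN2^{-b}C^*$ to the sum in Lemma 1 during a sweep.

Choose b so that $2pN2^{-b}\le\eta$. For fixed k, the recursions in Theorems 1 and 2 then change their conclusions by amounts that tend to zero with η, uniformly in the data. All other stored quantities can be recomputed from the rounded results of the completed sweeps. So $O(kL\log(pN/\eta))$ bits suffice, as Theorem 4 requires.

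Rounding the final sizes up to integers preserves feasibility and adds at most $\sum c_i$ to the cost. The basic algorithm is the natural choice for moderate k, since its bound is explicit. The advantage proved for the refinement is asymptotic, and no numerical comparison is reported here.

## CONCLUSIONS

For continuous multivariate allocation with linear cost and bounded sample sizes, k passes over the constraints guarantee a relative excess cost of at most 1/k. Over problems of all sizes, the least excess that a small-memory procedure can guarantee is 1 for a single pass and is asymptotic to π²/(16k).

The lower bound uses a file of order $s^k$ rows against s bits of memory, with large constants. It does not exclude faster convergence on a fixed problem, or when the file fits in memory. The exact values of $\rho_k$ for $k\ge2$ remain open.

## APPENDIX

The algorithm of Bethel (1986) ignores the bounds on the sizes. It starts at $a=a_1$ and takes the rows $a_j$ cyclically. At each row it replaces a by the point of the segment $[a,a_j]$ that maximizes $U(a)=\sum_i\sqrt{c_ia_i}$. The allocation attached to a costs $U(a)^2$. Even with three strata and exact searches, a fixed accuracy can require a number of passes proportional to p.

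Let $c_i=1$. Place $a_1,\dots,a_p$ in order, equally spaced, on the circle of radius 1/2 about (1,1,1) in the plane where the coordinates sum to 3. The allocation (3,3,3) is feasible, and the average of the constraints shows that $C^*=9$. On the disk bounded by the circle, U is strongly concave and has bounded gradient. Its maximum on the circle is $3-3\eta$ for some constant $\eta>0$.

At the start, and after each search, $\nabla U(a)\cdot(a_j-a)\le0$ for the row j just used. Since $|a_{j+1}-a_j|=O(1/p)$,

$$\nabla U(a)\cdot(a_{j+1}-a)\le O(1/p).$$

By concavity, the next search raises U by O(1/p). Once $U(a)\ge3-2\eta$, the point a is at least a fixed distance from the circle. Strong concavity then limits each gain to $O(1/p^2)$.

For large p, reaching $3-\eta$ therefore takes at least a constant times $p^2$ searches, which is a constant times p passes. Until then the current allocation violates some constraint by a factor of at least $9/(3-\eta)^2$, since otherwise rescaling it would give a feasible allocation costing less than 9.
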